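# A COUNTING PROOF OF THE INDEX THEOREM FOR SEARCH ON A STOCHASTIC TREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite rooted tree is searched, one edge at a time, for a path of feasible edges from the root to a leaf. Edges are feasible independently, with probabilities strictly between 0 and 1, and have positive exploration costs. Rothblum and Van der Heyden gave an algorithm that attaches an index to each edge. Under a nondegeneracy assumption, they proved that the only policy of least expected cost always explores the available edge of least index.

We give a short, self-contained proof of their theorem. A telescoping sum writes the cost of each edge as an integral over index levels, and a count at each level compares all policies at once. The proof also covers ties: a policy is optimal if and only if it always explores an available edge of least index.

**Key words:** Stochastic tree, search theory, index policy, R&D scheduling

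## 0. Prologue

The aim of this note is to simplify the proof of the main theorem of Rothblum and Van der Heyden [1995, Theorem 5.4]. In their model, the edges of a tree are the phases of an R&D project. Trying edge $e$ costs $c_e$ and works with probability $p_e$, and a phase can be tried only after those leading to it have worked. One seeks a working path to a leaf at least expected cost.

Our argument is already visible when every edge is a leaf. The solution, due to Smith [1956], is then to try the edges in increasing order of $I_e=c_e/p_e$. Since $c_e=\int_0^{I_e}p_e\,dt$, the expected cost of a policy is the integral, over $t$, of the probability that it finds a feasible edge of index above $t$. No policy can avoid this event when feasible edges exist and all have index above $t$. Smith's order avoids it in every other case, and so is optimal. We show that the same count works on any tree.

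The original proof interchanges blocks of edges inside a dynamic programming induction, after eleven preparatory lemmas. Denardo, Rothblum and Van der Heyden [2004] and Presman and Sonin [2006] extended the result, which is related to the branching bandits of Weiss [1988] and Keller and Oldale [2003]. The shortest earlier arguments that we know are the following three.

- Sethuraman and Tsitsiklis [2007] adapt the method of Tsitsiklis [1994]. An interchange gives top priority to one edge, that edge is merged into its predecessor, and induction is applied within a wider class of models.
- Zhang [2026] treats search on trees by the method of Weber [1992] and Kleinberg, Waggoner and Weyl [2016]. Indices and random "capped values" are defined by a joint recursion. Three lemmas then bound the payoff of any policy, show that the bound is exact for the index policy, and show that this policy maximizes the bound.
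- Vu, Choi, Ravindran and Fu [2026] use capped values to verify Bellman's equation and to find the loss from each action, in the manner of Whittle [1980]; see also Scully and Terenin [2025]. Their model consists of parallel chains, without branching.

These papers allow more general outcomes or payoffs than we do, and we borrow from this tradition. Our identity (2.1) is an integral form of the reservation equation of Weitzman [1979], whose tree version is Zhang's definition of the index. Splitting costs by index level goes back to Klimov [1974] and Bertsimas and Niño-Mora [1996]. The two terms of our formula (3.2) correspond to Zhang's expected capped value and to the losses of Vu et al.

What we add is the count in Lemma 3.2 and a direct derivation of (2.1) from the algorithm of Rothblum and Van der Heyden. The count takes the place of interchanges, reduced problems, capped values and Bellman's equation, and it gives optimality and uniqueness together. No outside result is used.

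## 1. Introduction: The Model and the Main Result

Let $E$ be the edge set of a finite tree directed away from its root. Edge $f$ is a *successor* of $e$, and $e$ a *predecessor* of $f$, if $f\ne e$ and some directed path begins with $e$ and ends with $f$. The relation is *immediate* if $f$ starts where $e$ ends. A *leaf* is an edge without successors.

Each edge $e$ has a cost $c_e>0$. It is *feasible* with probability $p_e\in(0,1)$, independently of the other edges. Exploring $e$ costs $c_e$ and reveals its state. An *exit from* $e$ is a directed path that begins with $e$ and ends with a leaf; it consists of $e$ alone if $e$ is a leaf. An exit is *feasible* if all its edges are.

An *upset* is a set $F\subseteq E$ that contains the successors of its members. We write $I^*(F)$ for the set of edges of $F$ with no predecessor in $F$. In the problem with input $F$, an edge of $F$ is *available* if it is unexplored and all its predecessors in $F$ have been found feasible. A *policy* chooses an available edge at each stage, as a function of the history. The search *succeeds*, and ends, when a leaf is found feasible. Otherwise it ends when no edge is available. A policy is *optimal* if it minimizes the expected total cost. Two policies are identified if they agree on all histories that they reach. The whole tree is the case $F=E$.

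Until the search succeeds, the first unexplored edge of any feasible exit from an edge of $I^*(F)$ is available. Hence, under every policy,

$$\text{the search succeeds}\iff\text{some edge of } I^*(F) \text{ has a feasible exit.}\tag{1.1}$$

Consider a list of edges in which no edge comes before one of its predecessors. To *run* the list is to explore its edges in order, passing over those with a predecessor already found infeasible, and stopping at a feasible leaf. Running such a list of all the edges of $F$ is an *order policy*.

Section 2 recalls the algorithm that assigns an *index* $I_e$ to each edge and expresses the costs through these indices. Call a policy *greedy* if it always explores an available edge of least index. Section 3 proves the main result: the optimal policies are exactly the greedy ones, and the order policy of Rothblum and Van der Heyden is among them. It is the only one when the indices are distinct. Section 4 treats boundary values of the data, Section 5 gives an example, and Section 6 concludes.

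## 2. The Indices and the Costs

The algorithm keeps for each edge $e$ two numbers $C_e$ and $P_e$, a list $B_e$ and a set $A_e$. At all times $I_e=C_e/P_e$, read as $\infty$ when $P_e=0$.

**The Index Computation Algorithm**

Treat each edge $e$, after all its successors have been treated, as follows.

*Step 1: Initialization.* Set $C_e\leftarrow c_e$ and $B_e\leftarrow(e)$, and let $A_e$ be the set of immediate successors of $e$. Set $P_e\leftarrow p_e$ if $e$ is a leaf, and $P_e\leftarrow0$ otherwise.

*Step 2: Update.* If no edge of $A_e$ has index below $I_e$, the treatment of $e$ is complete. Otherwise choose $g\in A_e$ of least index, and let $w$ be the probability that $g$ is explored when the list $(B_e,g)$ is run. Set

$$C_e\leftarrow C_e+wC_g,\qquad P_e\leftarrow P_e+wP_g,$$
$$B_e\leftarrow(B_e,B_g),\qquad A_e\leftarrow(A_e\setminus\{g\})\cup A_g,$$

and repeat Step 2.

This is the algorithm of Rothblum and Van der Heyden, who write $(e,S_e)$ for $B_e$. The first update, in which $w=p_e$, is their step 2B, and the later ones are their step 2C. They call the problem *nondegenerate* if no final index equals a temporary or final index of another edge. We do not assume this, and ties may be broken in any way.

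Each update lengthens $B_e$, so the algorithm ends. An edge that is not a leaf is updated at least once, so every final $P_e$ is positive and every final index is finite. The first lemma records what the variables mean.

**Lemma 2.1.**
*Throughout the treatment of $e$, the list $B_e$ forms a subtree headed by $e$, and $A_e$ consists of the edges outside $B_e$ whose immediate predecessor is in $B_e$. Moreover, $P_e$ is the probability that $B_e$ contains a feasible exit from $e$.*

**Proof.**
All this holds after Step 1. An update attaches the subtree $B_g$ to $B_e$ at $g$, which preserves the first two assertions. The new list contains a feasible exit from $e$, while the old one does not, exactly when two events occur:

- the old list contains no feasible exit from $e$, and the predecessors of $g$ in it are feasible;
- $B_g$ contains a feasible exit from $g$.

The first event says that running $(B_e,g)$ explores $g$, so it has probability $w$. The second involves different edges and, by induction, has probability $P_g$. ‖

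From now on, $C_e,P_e,B_e,A_e$ and $I_e$ denote final values. For $t\ge0$, call an edge $e$ **$t$-open** if it has a feasible exit in which every edge *after* $e$ has index at most $t$. This event depends only on the states of $e$ and its successors.

**Lemma 2.2.**
*For each edge $e$:*

a) *the edges of $B_e$ have indices at most $I_e$, and those of $A_e$ have indices at least $I_e$; and*

b) *the cost of $e$ satisfies*

$$c_e=\int_0^{I_e}\Pr(e\text{ is }t\text{-open})\,dt.\tag{2.1}$$

**Proof.**
By induction, assume (a) for the successors of $e$. Let $g_1,\dots,g_q$ be the edges chosen in the treatment of $e$, with $q=0$ for a leaf. Let $C^j,P^j,B^j,A^j$ be the values after $j$ updates. Put $t_0=0$, $t_j=I_{g_j}$ for $1\le j\le q$, and $t_{q+1}=I_e$. Since $C_{g_j}=t_jP_{g_j}$, the updates give

$$C^j-t_jP^j=C^{j-1}-t_jP^{j-1}\qquad(1\le j\le q).\tag{2.2}$$

We claim that $t_0\le t_1\le\dots\le t_{q+1}$. Indices are nonnegative, so $t_0\le t_1$. For $1\le j<q$, the edge $g_{j+1}$ lies in $A^{j-1}\cup A_{g_j}$, where all indices are at least $t_j$, by the choice of $g_j$ and by (a) for $g_j$. For $j=q\ge1$, the test in Step 2 makes the right side of (2.2) nonnegative, so $t_q\le C^q/P^q=t_{q+1}$.

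By the claim and (a) for $g_1,\dots,g_j$, the edges of $B^j$ other than $e$ have indices at most $t_j$. The edges of $A^j$ have indices at least $t_{j+1}$, by the choice of $g_{j+1}$ or, for $j=q$, by the stopping rule. Taking $j=q$ gives (a).

An exit from $e$ either stays in $B^j$ or meets $A^j$. So for $t_j\le t<t_{j+1}$, the edge $e$ is $t$-open exactly when $B^j$ contains a feasible exit from $e$. By Lemma 2.1 this has probability $P^j$. The integral in (2.1) is therefore

$$\sum_{j=0}^q\Big[(C^j-t_jP^j)-(C^j-t_{j+1}P^j)\Big].$$

By (2.2), the sum telescopes to $C^0-(C^q-I_eP^q)=c_e$. ‖

## 3. Optimality of the Order Policy

Fix an upset $F$. Rothblum and Van der Heyden order its edges by the following rule.

**The Sequencing Algorithm**

Start with an empty list and $A=I^*(F)$. While $A\ne\emptyset$, move an edge of least index from $A$ to the end of the list, and add its immediate successors to $A$.

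The resulting list, $\mathcal T^F$, contains every edge of $F$ once, after its predecessors in $F$.

**Lemma 3.1.**
*The order policy that runs $\mathcal T^F$ is greedy.*

**Proof.**
Suppose that the policy explores $e$ while another edge $f$ is available. Then $f$ has been neither explored nor passed over, so it is listed after $e$. Its predecessors in $F$ have been explored, so they are listed before $e$. Hence $f$ was in $A$ when $e$ was chosen, and $I_e\le I_f$. ‖

We now come to the count. A $t$-open edge is **$t$-clear** if its index is at most $t$, and is a **$t$-gate** if its index exceeds $t$. The search is **$t$-safe** if it has succeeded or some $t$-clear edge is available. These notions refer to the true states of the edges, which the policy need not know. Let $D_t$ be the event that some edge of $I^*(F)$ has a feasible exit but no edge of $I^*(F)$ is $t$-clear.

**Lemma 3.2.**
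*Under every policy, the number of $t$-gates explored while the search is not $t$-safe is $1$ on $D_t$ and $0$ otherwise.*

**Proof.**
We drop the prefix $t$. An edge is open exactly when it is feasible and either is a leaf or has a clear immediate successor. In other words, an edge is open exactly when exploring it brings success or makes a new clear edge available.

It follows that a safe search stays safe, because a clear edge is open and remains available until it is explored or the search succeeds. It also follows that an unsafe search becomes safe exactly when it explores an open edge. That edge must be a gate, as no clear edge was available.

So the number in question is $1$ if the search starts unsafe and ends safe, and $0$ otherwise. It starts unsafe exactly when $I^*(F)$ has no clear edge, and it ends safe exactly when it succeeds. Now apply (1.1). ‖

The main result follows. Its last assertion contains Theorem 5.4 of Rothblum and Van der Heyden.

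**Theorem 3.3.**
*In the model of Section 1, let $F$ be an upset. A policy for the problem with input $F$ is optimal if and only if it is greedy, and the least expected cost is*

$$\int_0^\infty\Pr(D_t)\,dt.\tag{3.1}$$

*In particular, the order policy that runs $\mathcal T^F$ is optimal. If the edges of $F$ have distinct indices, as they do in a nondegenerate problem, it is the unique optimal policy.*

**Proof.**
Fix a policy. Whether it explores $e$ is determined by the states of edges other than $e$ and its successors, and so is independent of whether $e$ is $t$-open. By (2.1), the expected cost of the policy is

$$\sum_{e\in F}\Pr(e\text{ is explored})\,c_e=\int_0^\infty \mathbb E[\text{number of }t\text{-gates explored}]\,dt.$$

Let $X_t\ge 0$ be the number of $t$-gates explored while the search is $t$-safe. By Lemma 3.2,

$$\text{expected cost}=\int_0^\infty\Pr(D_t)\,dt+\int_0^\infty\mathbb E X_t\,dt.\tag{3.2}$$

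The first term does not depend on the policy. Both terms are finite, since the integrands vanish beyond the largest index.

Suppose that the policy is greedy. While the search is $t$-safe and has not ended, an edge of index at most $t$ is available, so the policy does not choose a $t$-gate. Thus $X_t=0$ for all $t$.

Suppose that it is not greedy. Then it reaches a history at which it explores an edge $b$ while an edge $a$ with $I_a<I_b$ is available. With positive probability, this history occurs and all edges still unexplored are feasible. Since $c_a,c_b>0$, identity (2.1) shows that each of $a$ and $b$ has an exit whose later edges have indices strictly below its own. So on this event, for all $t$ in an interval just below $I_b$, the edge $a$ is $t$-clear and $b$ is a $t$-gate. Hence $X_t\ge1$ for these $t$, and the second term of (3.2) is positive.

This proves the characterization and (3.1). The remaining assertions follow from Lemma 3.1, since distinct indices leave only one greedy policy. ‖

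## 4. Extensions

Rothblum and Van der Heyden handle ties and boundary values by perturbing the data. Here no perturbation is needed.

Ties are already covered by Theorem 3.3. One may also let Step 2 update when the least index in $A_e$ equals $I_e$, because Lemma 2.2 uses only weak inequalities.

If $p_e=1$ is allowed, the proofs stand unchanged, provided that policies are compared only on histories of positive probability. If $c_e=0$ is allowed, the lemmas and (3.2) still hold, since positive costs were used only to show that a policy that is not greedy is strictly worse. So for $c_e\ge0$ and $0<p_e\le1$, every greedy policy is optimal and has expected cost (3.1). The converse can fail with zero costs, as a free edge may be explored early at no loss, whatever its index.

## 5. An Example

We use the tree of Rothblum and Van der Heyden. Edges 1 and 6 leave the root. Edge 1 is followed by 2 and 5, edge 2 by 3 and 4, and edge 6 by 7 and 8. The indices below are computed without intermediate rounding.

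| $e$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $c_e$ | 1 | 3 | 5 | 4 | 20 | 2 | 3 | 4 |
| $p_e$ | .3 | .6 | .7 | .8 | .8 | .5 | .6 | .2 |
| $I_e$ | 16.55 | 10.64 | 7.14 | 5 | 25 | 11.67 | 5 | 20 |

The probability that edge 2 is $t$-open is $0$ below $5$, is $.48$ from $5$ to $50/7$, and is $.564$ thereafter. Its integral up to $I_2=6/.564$ is $3=c_2$, as (2.1) requires.

The Sequencing Algorithm gives $(6,7,1,2,4,3,8,5)$. Formula (3.1) and a direct evaluation of this order both give the expected cost $7.8512$. The example is degenerate, since $I_4=I_7$. However, edges 4 and 7 are never available together under a greedy policy, so Theorem 3.3 shows that the optimal policy is still unique.

## 6. Conclusions and Discussion

The proof rests on two facts. Each edge can be charged at the levels $t$ at which it is a gate. At each level, a search that starts unsafe and succeeds must pay for one gate, and a greedy search pays for nothing else.

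Rothblum and Van der Heyden ask how a position in the tree should be valued. Every position in the search is described by the upset of edges that may still be explored, so (3.1) gives its value in terms of the indices. That value is the expectation of the least, over feasible exits from available edges, of the largest index on the exit, with $0$ counted when there is no such exit. This is the form that Zhang's capped-value formula takes in the present model.

The proof uses the independence of the edges and the fact that each edge has at most one immediate predecessor. We make no claim for correlated edges or for general networks.
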